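# Who Pays for Shared Statistical Strength? Per-Task Regret of Hierarchical Bayesian Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for hierarchical priors control the log-loss summed over all tasks. We ask what such a prior guarantees to a single task when the tasks' examples arrive interleaved. For Gaussian and logistic regression, we show that every prior under which a task depends on the others gives that task worst-case regret $\Omega(\sqrt T)$, on sequences where the total regret stays bounded. We then determine the exchange rate between sharing and per-task regret for two Gaussian regression tasks in fixed dimension. Among priors with logarithmic total regret and mild tails that can save $b$ nats by sharing, the smallest per-task regret is $\Theta(\ln T+b\sqrt T/\ln^{3/2}T)$. This holds for $b$ up to a constant multiple of $\ln T$, even if the prior is tuned to $T$. The standard hierarchical Gaussian prior has linear per-task regret, even when two tasks see identical data. For Gaussian regression, a Lipschitz coupling attains the optimal order $\sqrt T$ with any number of tasks and any depth of hierarchy.

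## 1 Introduction

A hierarchical prior lets related prediction tasks borrow from one another. Huggins and Tenenbaum (2015) quantified this benefit without assuming that the model is correct. When examples from several tasks arrive in arbitrary order, the hierarchical Gaussian prior has logarithmic regret summed over the tasks, and their bound improves when the tasks are alike.

Their motivating example, however, concerns individual tasks. In the object detection experiments of Salakhutdinov et al. (2011), the hierarchy helped most classes and hurt some. A bound on the sum does not say how much one class can be hurt, because the regret of another class can be very negative. This raises three questions:

- **Q1** Can a prior share statistical strength and still give each task the logarithmic regret it would have alone?
- **Q2** If not, how much per-task regret does a given amount of sharing cost?
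- **Q3** Which hierarchical priors protect individual tasks best?

The conflict between an ensemble and its members goes back at least to Efron and Morris (1972), who limited shrinkage to protect outlying components. Duan and Wang (2023) protect outlying tasks with norm penalties. Hanneke and Xu (2026) and Chakraborty and Maity (2026) prove limits on adapting to unknown task similarity in batch learning. The closest Bayesian analysis is that of Wu et al. (2021). They consider an i.i.d. target task preceded by a batch of source data, and trace negative transfer to conditional priors that miss the target parameter. The effect studied here needs neither dissimilar tasks nor missing prior mass.

Guarantees for subgroups have also been studied in online learning. Blum et al. (2018) showed that the order of arrival can make a single run of multiplicative weights treat two groups unequally. Sleeping-expert methods provide guarantees for each group (Freund et al., 1997; Blum and Lykouris, 2020; Acharya et al., 2023; Sun et al., 2026). These results leave open what a well-chosen prior can achieve. We know of no earlier lower bound on per-task regret that applies to every dependent prior.

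We answer Q1 negatively, with no assumption on the prior: any dependence costs $\Omega(\sqrt T)$. We answer Q2 up to constant factors for two Gaussian regression tasks. For Q3, we show that the hierarchical Gaussian prior is as bad as possible, and that bounding the influence of one task on another removes the linear regret. The theorems are proved in the appendices.

## 2 Bayesian Online Learning with Several Tasks

We use the sequential observation model of Huggins and Tenenbaum (2015). There are $K\ge2$ tasks, with parameters $\theta=(\theta^{(1)},\dots,\theta^{(K)})$, $\theta^{(k)}\in\mathbb R^n$, and prior $P_0$. In round $t$ the learner sees a task index $z_t$ and an input with $\|x_t\|\le1$, and then predicts $y_t$. The likelihood $p(y\mid\theta^{(z_t)}\cdot x_t)$ is one of
$$
p(y\mid a)=\frac1{1+e^{-ya}}\quad(y=\pm1),\qquad p(y\mid a)=\mathcal N(y\mid a,1).
$$
In the Gaussian case we consider only sequences with $|y_t|\le2$, so our lower bounds do not rely on large labels.

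Write $p(Z)$ for the marginal likelihood of a sequence $Z$, $Z_t$ for its first $t$ examples, and $Z^{(k)}$ for its examples from task $k$. The Bayesian learner's loss and regret on task $k$ are
$$
L^{(k)}(Z)=\sum_{t:z_t=k}\ln\frac{p(Z_{t-1})}{p(Z_t)},\qquad
\mathcal R^{(k)}(Z,\theta^*)=L^{(k)}(Z)-L_{\theta^*}(Z^{(k)}),
$$
where $L_{\theta^*}$ is the log-loss of the fixed parameter $\theta^*$. The worst-case *per-task regret* and *total regret* are
$$
R_T^{(k)}=\sup\mathcal R^{(k)}(Z,\theta^*),\qquad R_T^{\rm tot}=\sup\sum_k\mathcal R^{(k)}(Z,\theta^*).
$$
Both suprema range over sequences of length at most $T$ and comparators with $\|\theta^{*(j)}\|\le1$ for all $j$.

The *flat learner* uses the product of the task marginals of $P_0$. The loss saved by sharing, which we call the *gain*, is
$$
b(Z)=\ln\frac{p(Z)}{\prod_kp(Z^{(k)})}.
$$

The total loss $-\ln p(Z)$ does not depend on the order of the examples, but its division among the tasks does.

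**Proposition 1 (Exchange identity).** *Let a sequence begin with $S$, followed by a block $B$ from tasks other than $k$ and then a block $A$ from task $k$. Moving $A$ ahead of $B$ leaves the total loss unchanged and increases $L^{(k)}$ by*
$$
D(S;A,B)=\ln\frac{p(SAB)\,p(S)}{p(SA)\,p(SB)}.
$$

Indeed, the loss on $A$ changes from $\ln[p(SB)/p(SAB)]$ to $\ln[p(S)/p(SA)]$, and no round outside the two blocks is affected. For two tasks, $b(Z)=D(\emptyset;Z^{(1)},Z^{(2)})$. Thus one quantity measures both the gain from sharing and the loss that can be moved between tasks. The gain is collected once, whereas the transfer can be repeated. This leads to our first main result.

**Theorem 2 (Square-root barrier).** *Fix either likelihood, any prior $P_0$, and a task $k$.*

*(a) If $\theta^{(k)}$ is independent of the remaining parameters, the predictions on task $k$ are those of the flat learner.*

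*(b) Otherwise there are $c,C>0$ such that, for every large $T$, some sequence $Z$ of length at most $T$ has*
$$
\mathcal R^{(k)}(Z,0)\ge c\sqrt T.
$$
*On this sequence, $0$ maximizes the likelihood of every task. The total regret is at most $C$, and so is the flat learner's regret on each task.*

Independent Gaussian priors give $R_T^{(k)}=O(n\ln T)$ (Kakade and Ng, 2004). By Theorem 2, no choice of hyperprior, tail behavior or tree structure preserves this rate while sharing anything. The proof uses inputs of norm $O(T^{-1/2})$. These let the posterior travel around a loop of fixed size $\Omega(\sqrt T)$ times while accumulating only bounded information.

## 3 The Price of Sharing

The constant in Theorem 2 depends on the prior. A modeler who knows $T$ might hope to make it negligible while keeping a useful gain. We now determine how far this is possible. In this section $K=2$ and the likelihood is Gaussian.

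Call $Z$ *admissible* if it has at most $T/5$ examples and each task has a least-squares fit $\hat\theta^{(k)}$ of norm at most 1. Let $b_T(P_0)$ be the supremum of $b(Z)$ over admissible $Z$.

**Theorem 3 (Gain forces per-task regret).** *Let $Z$ be admissible, and let $G=\sum_k\mathcal R^{(k)}(Z,\hat\theta)$. Suppose $P_0(\|\theta\|>\rho)\le1/T$, and put $m=\lceil2\log_2(T(\rho+1))\rceil$. If $T\ge1600(G+nm)$, then*
$$
\max_kR_T^{(k)}\ \ge\ \frac{b(Z)}{320\,m}\sqrt{\frac{T}{G+nm}}-1.
$$

A single data set on which sharing helps is enough to trigger this bound. The prior need not have a density or any moments.

The bound is matched by a prior under which the tasks share the *order of magnitude* of one coefficient. Let $\ell=\frac12\ln T$ and $f(x)=\min\{\ell,\max\{0,\ln(1/|x|)\}\}$, and define
$$
p_0(\theta)\propto\mathcal N(\theta\mid0,I)\,\exp\!\Big(\frac{2b}{\ell^2}\,f(\theta_1^{(1)})\,f(\theta_1^{(2)})\Big).\tag{1}
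$$

**Theorem 4 (A prior with the optimal trade-off).** *There are absolute constants $T_0,C$ such that, for $T\ge T_0$ and $0\le b\le\frac1{32}\ln T$, the prior (1) satisfies*
$$
b_T(P_0)\ge b,\qquad R_T^{\rm tot}\le1+n\ln(1+T/n)+2b,
$$
$$
\max_kR_T^{(k)}\le\frac12+\frac n2\ln(1+T/n)+\frac{C\,b\sqrt T}{\ln^{3/2}T}.
$$

Together these give our second main result.

**Corollary 5 (Exchange rate).** *Fix $n$ and a constant $A\ge2n$. Let $\mathcal P_T$ be the set of priors with $R_T^{\rm tot}\le A\ln T$ and $P_0(\|\theta\|>T^A)\le1/T$. For large $T$, uniformly over $0\le b\le\frac1{32}\ln T$,*
$$
\inf_{P_0\in\mathcal P_T:\ b_T(P_0)\ge b}\ \max_kR_T^{(k)}
=\Theta\Big(\ln T+\frac{b\sqrt T}{\ln^{3/2}T}\Big).
$$

For suitable $A$, the tail condition holds for any fixed Gaussian, Student's $t$ or Cauchy prior. A prior in $\mathcal P_T$ with logarithmic per-task regret can save only $O(T^{-1/2}\ln^{5/2}T)$ nats on any admissible data set.

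The exponent $3/2$ has a simple explanation. Each task is learned through about $\ln T$ resolutions, so a prior can spread its gain over $\ln^2T$ pairs of resolutions. Information only increases, so one sequence visits only about $\ln T$ of these pairs. With $T/\ln T$ rounds for each pair, it can repeat a transfer of size $b/\ln^2T$ about $\sqrt{T/\ln T}$ times there.

## 4 Applications

### 4.1 Hierarchical Gaussian Priors

In the one-level prior analyzed by Huggins and Tenenbaum (2015), $\mu\sim\mathcal N(0,\sigma_0^2I)$ and $\theta^{(k)}\mid\mu\sim\mathcal N(\mu,\sigma^2I)$. Under this prior and its two-level version, the vectors $\theta_j^{(1:K)}$, $j\le n$, are independent $\mathcal N(0,\Sigma)$, with $\Sigma_{11}=\Sigma_{22}>\Sigma_{12}>0$.

**Theorem 6 (Hierarchical Gaussian per-task regret).** *For any such prior and either likelihood, $R_T^{(1)}=\Theta(T)$. The lower bound holds on sequences in which tasks 1 and 2 receive identical examples in identical order, $0$ maximizes the likelihood, and the total regret is $O(1)$.*

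Tasks with identical best parameters are the most favorable case for the total regret bound. Even there, one task's average regret need not vanish.

### 4.2 Hierarchical Priors with Bounded Influence

A Gaussian coupling lets the other tasks pull on $\theta^{(k)}$ with unbounded force. Bounding this force, in the spirit of Efron and Morris (1972) and Duan and Wang (2023), gives the best rate that Theorem 2 allows.

**Theorem 7 (Lipschitz coupling).** *Use the Gaussian likelihood. Suppose that, given a latent variable that includes all other tasks' parameters, $\theta^{(k)}$ has density proportional to $\mathcal N(\cdot\mid0,s^2I)\,e^{-V}$. Here $V$ is $\lambda$-Lipschitz and may depend on the latent variable. If task $k$ has $T_k$ examples, then*
$$
\mathcal R^{(k)}(Z,\theta^*)\le\frac{\|\theta^{*(k)}\|^2}{2s^2}+\frac n2\ln\Big(1+\frac{T_ks^2}n\Big)+3\lambda s\sqrt{nT_k}+\frac{n\lambda^2s^2}2.
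$$

The bound does not involve $K$ or the other tasks' data. For example, one may take the Student's $t$ potential
$$
V(\theta^{(k)})=\frac{\nu+n}2\ln\Big(1+\frac{\|\theta^{(k)}-\mu_k\|^2}{\nu\sigma^2}\Big),\qquad\lambda=\frac{\nu+n}{2\sigma\sqrt\nu},
$$
and give the centers $\mu_1,\dots,\mu_K$ a hierarchical prior of any depth. For logistic regression, truncation has nearly the same effect.

**Theorem 8 (Truncated hierarchy).** *Use the logistic likelihood and the one-level Gaussian prior conditioned on $\max_k\|\theta^{(k)}\|\le2$. For $T\ge2$,*
$$
R_T^{(k)}\le C\big(n\ln T+\sqrt{nT\ln T}\big),
$$
*and $R_T^{(k)}\le C\sqrt T$ if $n=1$. The constant depends only on $\sigma$ and $\sigma_0$.*

### 4.3 Beyond Bayesian Learners

The barrier is specific to conditioning on a single joint model. To see this, apply the specialist construction of Freund et al. (1997). For each task, mix the predictions of the hierarchical and flat learners, starting from equal weights and updating those weights only on that task's rounds. On every task, the resulting loss exceeds the smaller of the two losses by at most $\ln2$. This learner gives up at most $K\ln2$ nats of the gain. With Gaussian marginals, it also has logarithmic regret on every task.

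## 5 Conclusion

A Bayesian learner that shares statistical strength can be made to shift loss from one task to another. The amount can be of order $\sqrt T$ for every fixed dependent prior, and of order $T$ for the usual Gaussian hierarchy. A modeler who needs guarantees for individual tasks should therefore bound the coupling between tasks, or add a per-task mixing step.

Our lower bounds use adversarial orderings and allow small inputs, so they make no claim about i.i.d. arrivals. We have determined the exchange rate for two Gaussian regression tasks in fixed dimension. Its sharp dependence on $n$ and $K$, and its logistic analogue, remain open.

## A Proof of Theorem 2

Part (a) holds because the posterior factorizes. We prove (b).

**Probes.** Index the coordinates of $\theta$ by $j\le nK$. A *probe* of coordinate $j$ is an example from the corresponding task with label $y=\pm1$. Its input is the corresponding basis vector multiplied by $\varepsilon$ in the Gaussian case and by $2\varepsilon$ in the logistic case. Its likelihood, divided by the likelihood at $0$, is
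$$
\exp\big(y\varepsilon\theta_j-\psi(\varepsilon\theta_j)\big),\qquad\psi(\tau)=\tau^2/2\ \text{ or }\ \ln\cosh\tau.
$$
In both cases $0\le\psi(\tau)\le\tau^2/2$. For a sequence of probes, let $w_j$ be $\varepsilon$ times the sum of the labels on coordinate $j$, and let $h_j$ be $\varepsilon^2$ times their number. The total regret against $0$ is $-\Lambda_\varepsilon(w,h)$, where
$$
\Lambda_\varepsilon(w,h)=\ln\int\exp\Big(w\cdot\theta-\sum_j\frac{h_j\psi(\varepsilon\theta_j)}{\varepsilon^2}\Big)dP_0.
$$
Put $\Lambda(w)=\ln\int e^{w\cdot\theta-\|\theta\|^2/2}dP_0$. Then
$$
\Lambda_\varepsilon(w',h)\to\Lambda(w)\quad\text{as }(\varepsilon,w',h)\to(0,w,\mathbf 1).\tag{A.1}
$$
To justify this, note that $\sup_\tau[a\tau-\psi(\tau)]\le a^2$ for $|a|\le1$. For $\ln\cosh$, the supremum is the KL divergence of $\mathrm{Bern}(\frac{1+a}2)$ from $\mathrm{Bern}(\frac12)$, which is at most the $\chi^2$ divergence $a^2$. The integrand is therefore eventually at most $\exp(\sum_j(w_j')^2/h_j)$, and bounded convergence applies.

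**A nonzero cross-ratio.** The function $\Lambda-\Lambda(0)$ is the log moment generating function of $\tilde P\propto e^{-\|\theta\|^2/2}P_0$. The factor $e^{-\|\theta\|^2/2}$ is a positive product over tasks, so $\theta^{(k)}$ depends on the remaining parameters under $\tilde P$ too. Hence there are $u$, supported on task $k$, and $v$, supported on the other tasks, with
$$
D:=\Lambda(u+v)-\Lambda(u)-\Lambda(v)+\Lambda(0)\ne0.
$$
By (A.1), choose $\eta\in(0,\frac12)$ so that $|\Lambda_\varepsilon(w',h)-\Lambda(w)|\le|D|/8$ for $w\in\{0,u,v,u+v\}$ whenever $\varepsilon\le\eta$, $\|w'-w\|_\infty\le\eta$ and $h\in[1,1+\eta]^{nK}$. Set $\varepsilon=\sqrt{2nK/T}$.

**The sequence.** Begin with $2\lceil1/(2\varepsilon^2)\rceil$ probes of each coordinate, half of each sign, presenting task $k$ first. Since $\psi\ge0$, task $k$ has nonnegative regret in this phase. Afterwards $w=0$ and $1\le h_j\le1+2\varepsilon^2$.

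Let the block $A$ contain $\lfloor|u_j|/\varepsilon\rfloor$ probes of each coordinate $j$, labeled by the sign of $u_j$. Define $B$ from $v$ in the same way, and let $\bar A,\bar B$ have the opposite labels. Repeat the cycle $AB\bar A\bar B$ if $D>0$, or $BA\bar B\bar A$ if $D<0$, a total of $\lfloor\eta/(4\varepsilon\|u+v\|_\infty)\rfloor$ times.

Each cycle returns $w$ to $0$ and increases each $h_j$ by at most $2\varepsilon\|u+v\|_\infty$. For large $T$, therefore, $h_j\le1+\eta$ throughout, and the length of the sequence is $\sum_jh_j/\varepsilon^2\le T$. Up to an error of $|D|/2$, task $k$'s regret in one cycle $AB\bar A\bar B$ is
$$
[\Lambda(0)-\Lambda(u)]+[\Lambda(u+v)-\Lambda(v)]=D.
$$
For the other cycle it is $-D$. Every cycle thus contributes at least $|D|/2$, and there are $\Omega(\sqrt T)$ cycles.

At the end $w=0$, so $0$ maximizes every task's likelihood. The total regret, and the flat learner's regret on each task, are at most $-\ln\int e^{-\|\theta\|^2}dP_0$. ∎

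## B Proof of Theorem 3

We write a posterior as a mixture of more informed posteriors, as in stochastic localization (Eldan, 2013). We also use the fact, familiar from Birkhoff (1957), that mixing averages cross-ratios.

**Step 1: Locating the gain.** Let $H_k=\sum_{t:z_t=k}x_tx_t^\top$ and $Q_k=(\theta^{(k)}-\hat\theta^{(k)})^\top H_k(\theta^{(k)}-\hat\theta^{(k)})$. Define
$$
W(\beta,\gamma)=\int e^{-(\beta Q_1+\gamma Q_2)/2}\,dP_0.
$$
Then $G=-\ln W(1,1)$ and $b(Z)=\ln\frac{W(1,1)}{W(1,0)W(0,1)}$. Put $\beta_0=2^{-m}$. When $\|\theta\|\le\rho$ we have $Q_1+Q_2\le T(\rho+1)^2/5$, so
$$
W(\beta_0,\beta_0)\ge(1-1/T)e^{-1/(10T)}\ge e^{-2/T}.
$$
Since $W$ is nonincreasing in each argument,
$$
b':=\ln\frac{W(1,1)W(\beta_0,\beta_0)}{W(1,\beta_0)W(\beta_0,1)}\ge b(Z)-\frac2T.
$$
If $b'\le0$, the claimed bound is negative and there is nothing to prove.

Otherwise, cut $[\beta_0,1]^2$ into $m^2$ cells at the powers of two. The log cross-ratios of $W$ over the cells sum to $b'$, so one of the $2m-1$ diagonals contributes at least $b'/(2m)$. Let this diagonal start at $(\alpha_1,\alpha_2)$ and contain $J\le m$ cells, so that $2^J\alpha_k\le1$. With $w(\beta,\gamma)=W(\alpha_1\beta,\alpha_2\gamma)$, we have
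$$
\sum_{l=1}^Jb_l\ge\frac{b'}{2m},\qquad b_l=\ln\frac{w(2^l,2^l)\,w(2^{l-1},2^{l-1})}{w(2^l,2^{l-1})\,w(2^{l-1},2^l)}.\tag{B.1}
$$

**Step 2: States and moves.** List the eigenvalues of $\alpha_1H_1$ and $\alpha_2H_2$ as $h_1,\dots,h_{2n}$, with eigenvectors $e_i$ that are orthonormal within each task. Then $2^J\sum_ih_i\le T/5$. For $i$ belonging to task $k$, put $\xi_i=\sqrt{h_i}\,e_i\cdot(\theta^{(k)}-\hat\theta^{(k)})$. Write $\xi=(\xi^{(1)},\xi^{(2)})$ and
$$
F(u,v;\beta,\gamma)=\int\exp\Big(u\cdot\xi^{(1)}+v\cdot\xi^{(2)}-\frac\beta2\|\xi^{(1)}\|^2-\frac\gamma2\|\xi^{(2)}\|^2\Big)dP_0.
$$
Thus $F(0,0;\beta,\gamma)=w(\beta,\gamma)$.

Say that a sequence is in *state* $(U,\lambda)$ if its likelihood, divided by its likelihood at $\hat\theta$, equals $\exp(U\cdot\xi-\lambda\|\xi\|^2/2)$. We can move from $(U,\lambda)$ to $(U+d,\lambda+\delta)$ for any $d\in\mathbb R^{2n}$ and $\delta>0$. For each $i$ with $h_i>0$, append to the corresponding task $N_i=\lceil\max(d_i^2/\delta,\delta h_i)\rceil$ copies of
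$$
x=\sqrt{\delta h_i/N_i}\;e_i,\qquad y=\hat\theta^{(k)}\cdot x+d_i/\sqrt{N_i\delta}.
$$
These examples have $\|x\|\le1$ and $|y|\le2$. They multiply the likelihood ratio by $\exp(d_i\xi_i-\delta\xi_i^2/2)$. If $h_i=0$, then $\xi_i=0$ and no examples are needed. The move consists of one block for each task, and its length is at most
$$
\|d\|^2/\delta+2n+\delta\sum_ih_i.\tag{B.2}
$$

**Step 3: A random route.** Put $M=\lfloor\sqrt{T/(1600(G+nm))}\rfloor\ge1$. For $0\le l\le J$, let $\Pi_l\propto e^{-2^l\|\xi\|^2/2}P_0$. For $1\le l\le J$ and $1\le j\le2M$, set
$$
\lambda_{lj}=2^l\Big(1+\frac j{2M}\Big),\qquad U_{lj}=a\xi+\sqrt a\,g.
$$
Here $\xi\sim\Pi_{l'}$, $g\sim\mathcal N(0,I_{2n})$ and $a=\lambda_{lj}-2^{l'}\in(0,2^{l+1}]$, where $l'=l-1$ for odd $j$ and $l'=l$ for even $j$. All draws are independent. If $\varphi_a$ is the $\mathcal N(0,aI_n)$ density, then $U_{lj}=(u,v)$ has density
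$$
\varphi_a(u)\,\varphi_a(v)\,\frac{F(u,v;\lambda_{lj},\lambda_{lj})}{w(2^{l'},2^{l'})}.\tag{B.3}
$$

Starting from the empty sequence, visit the states $(U_{lj},\lambda_{lj})$ in increasing order of $\lambda_{lj}$. Finish at $(0,\,2^{J+1}+2^J/(2M))$.

Call the move from $(l,j)$ to $(l,j+1)$ *active* if $j$ is odd. Write its endpoints as $((u,v),\lambda)$ and $((u',v'),\lambda')$, with corresponding values $a$ and $a'$. For its two blocks, the quantity in Proposition 1 is
$$
D=\ln\frac{F(u,v;\lambda,\lambda)\,F(u',v';\lambda',\lambda')}{F(u',v;\lambda',\lambda)\,F(u,v';\lambda,\lambda')}.
$$
In $\mathbb Ee^{-D}$, the factors $F$ in (B.3) cancel the numerator of this ratio. The identity $\int\varphi_a(u)e^{u\cdot\zeta}du=e^{a\|\zeta\|^2/2}$ then gives
$$
\mathbb Ee^{-D}=\frac{w(\lambda'-a',\lambda-a)\,w(\lambda-a,\lambda'-a')}{w(2^{l-1},2^{l-1})\,w(2^l,2^l)}=e^{-b_l}.
$$
Distinct active moves have disjoint endpoints, so their values of $D$ are independent. Let $\Delta$ be their sum. Markov's inequality applied to $e^{-\Delta}$, together with (B.1), gives
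$$
\Pr\Big(\Delta<\frac{Mb'}{2m}-1\Big)\le\frac1e.\tag{B.4}
$$

**Step 4: The length of the route.** The function $\chi(\lambda)=-\ln w(\lambda,\lambda)$ is nonnegative and concave. Also $\chi(2^J)\le G$ and $\chi'(2^l)=\frac12\mathbb E_{\Pi_l}\|\xi\|^2$. Summing $\chi(2^l)-\chi(2^{l-1})\ge2^{l-1}\chi'(2^l)$ yields
$$
\sum_{l=0}^J2^l\,\mathbb E_{\Pi_l}\|\xi\|^2\le4G.
$$
Since $2^{-l}\mathbb E\|U_{lj}\|^2\le4\cdot2^l\,\mathbb E_{\Pi_{l'}}\|\xi\|^2+4n$, it follows that
$$
\sum_{l,j}2^{-l}\,\mathbb E\|U_{lj}\|^2\le M(48G+8nm).
$$
Both moves adjacent to $(l,j)$ have $\delta\ge2^l/(2M)$. Hence the terms $\|d\|^2/\delta$ in (B.2) sum to at most $8M\sum_{l,j}2^{-l}\|U_{lj}\|^2$. There are at most $3Mm$ moves, so the first two terms of (B.2) have expected total at most
$$
8M^2(48G+8nm)+6nMm\le384M^2(G+nm)\le T/4.
$$
The last terms total at most $\frac52\,2^J\sum_ih_i\le T/2$. By Markov's inequality, the route has length at most $T$ with probability at least $1/2$.

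**Step 5: Two orderings.** Since $1/2>1/e$, some route has length at most $T$ and $\Delta\ge Mb'/(2m)-1$. Let $Z'$ present task 1 first in every active move, let $Z''$ present task 2 first, and order all other moves identically. Proposition 1 gives
$$
\mathcal R^{(1)}(Z',\hat\theta)+\mathcal R^{(2)}(Z'',\hat\theta)=\Delta+\sum_k\mathcal R^{(k)}(Z'',\hat\theta)\ge\Delta.
$$
The inequality holds because the final state has $U=0$, so $\hat\theta$ maximizes the likelihood. Thus $\max_kR_T^{(k)}\ge\Delta/2$. Substituting $M\ge\frac1{80}\sqrt{T/(G+nm)}$ and $b'\ge b(Z)-2/T$ proves the theorem. ∎

## C Gaussian Posterior Calculations

Consider one Gaussian regression task with prior $\mathcal N(0,s^2I)$ and examples $(x_i,y_i)_{i\le N}$. Kakade and Ng (2004) bound its regret against $\theta^*$ by
$$
\frac{\|\theta^*\|^2}{2s^2}+\frac n2\ln\Big(1+\frac{Ns^2}n\Big).\tag{C.1}
$$
Let $\mathcal N(\bar\theta_i,C_i)$ be the posterior after $i$ examples, and put
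$$
v_i=\frac{C_{i-1}x_i}{\sqrt{1+x_i^\top C_{i-1}x_i}},\qquad r_i=\frac{y_i-\bar\theta_{i-1}\cdot x_i}{\sqrt{1+x_i^\top C_{i-1}x_i}}.
$$
Gaussian conditioning gives
$$
\bar\theta_i=\bar\theta_{i-1}+r_iv_i,\qquad C_i=C_{i-1}-v_iv_i^\top.\tag{C.2}
$$
The $r_i$ are the standardized innovations of $y$ under $\mathcal N(0,I+s^2XX^\top)$, where $X$ is the design matrix. Therefore
$$
\sum_ir_i^2=y^\top(I+s^2XX^\top)^{-1}y\le4N,\qquad\sum_i\|v_i\|^2\le\operatorname{tr}C_0=ns^2.\tag{C.3}
$$

## D Proofs of Theorem 4 and Corollary 5

### D.1 Proof of Theorem 4

Put $\varepsilon=2b/\ell^2$, so that $\varepsilon\ell\le1/8$. The letter $C$ denotes absolute constants.

Under the prior $\mathcal N(0,I)$, let $\theta_1^{(k)}$ have posterior $\mathcal N(\mu_k,\sigma_k^2)$. Write $q_k=(\mu_k,\sigma_k)$, which initially equals $o=(0,1)$. For independent standard normal $g_1,g_2$, define
$$
\Phi(q_1,q_2)=\ln\mathbb E\exp(\varepsilon f_1f_2),\qquad f_k=f(\mu_k+\sigma_kg_k).
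$$
Then $\Phi$ is smooth and $0\le\Phi\le2b$. If $p_G$ is the marginal likelihood under $\mathcal N(0,I)$, then
$$
p(Z)=p_G(Z^{(1)})\,p_G(Z^{(2)})\,e^{\Phi(q_1,q_2)-\Phi(o,o)}.\tag{D.1}
$$
With (C.1), this proves the total regret bound.

**Step 1: Fluctuations of $f$.** For $q=(\mu,\sigma)$, put $a(q)=f(|\mu|+\sigma)$ and $F=f(\mu+\sigma g)-a(q)$. Since $f$ is 1-Lipschitz in $\ln|x|$, we have $|F|\le\big|\ln|X|\big|$, where $X=(\mu+\sigma g)/(|\mu|+\sigma)$.

Now $X=\pm(1-\tau)+\tau g$ for some $\tau\in(0,1]$, so $\mathbb E|X|\le1$. The density of $X$ on $[-\frac14,\frac14]$ is at most 1, as one checks separately for $\tau\ge\frac12$ and $\tau<\frac12$. Hence
$$
\mathbb Ee^{|F|/2}\le\mathbb E|X|^{1/2}+\mathbb E|X|^{-1/2}\le C.\tag{D.2}
$$
Let $\omega(g_1,g_2)=\exp\big(\varepsilon f_1f_2-\varepsilon a(q_1)a(q_2)\big)$. Then $|\ln\omega|\le\varepsilon\ell(|F_1|+|F_2|)$. Jensen's inequality and (D.2) give
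$$
|\Phi(q_1,q_2)-\varepsilon a(q_1)a(q_2)|=|\ln\mathbb E\omega|\le C\varepsilon\ell.\tag{D.3}
$$

**Step 2: The gain.** Give each task $\lfloor T/10\rfloor$ examples with the first basis vector as input and label $0$. This data set is admissible, and both tasks reach a point $q$ with $a(q)\ge\ell-2$. Since $a(o)=0$, (D.1) and (D.3) give
$$
b(Z)=\Phi(q,q)+\Phi(o,o)-\Phi(q,o)-\Phi(o,q)\ge\varepsilon\big((\ell-2)^2-C\ell\big)\ge b
$$
for large $T$.

**Step 3: Cross-ratios.** Let $d$ be the path metric on $\{(\mu,\sigma):\sigma>0\}$ with length element $(|d\mu|+|d\sigma|)/\sigma$. We claim that
$$
|\Phi(q_1,q_2)+\Phi(q_1',q_2')-\Phi(q_1,q_2')-\Phi(q_1',q_2)|\le C\varepsilon\,d(q_1,q_1')\,d(q_2,q_2').\tag{D.4}
$$
Applied to a Gaussian log density, $\sigma\partial_\mu$ and $\sigma\partial_\sigma$ give $g$ and $g^2-1$. Each corresponding mixed derivative of $\Phi$ is therefore a covariance of $A(g_1)$ and $B(g_2)$ under the law tilted by $\omega$, where $A,B\in\{g,g^2-1\}$. With primes marking independent copies, this covariance equals
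$$
\frac{\mathbb E\big[(A-A')(B-B')\big(\omega(g_1,g_2)\omega(g_1',g_2')-\omega(g_1,g_2')\omega(g_1',g_2)\big)\big]}{4(\mathbb E\omega)^2}.
$$
The logarithms of the two products differ by $\varepsilon(F_1-F_1')(F_2-F_2')$. Their difference is thus at most
$$
\varepsilon\prod_{k=1}^2|F_k-F_k'|\,e^{(|F_k|+|F_k'|)/8}
$$
in absolute value. By Cauchy–Schwarz, (D.2) and (D.3), the covariance is $O(\varepsilon)$. Integrating over a product of two paths proves (D.4).

**Step 4: Motion of the posteriors.** Fix a sequence of length at most $T$. If round $t$ changes its task's point from $(\mu,\sigma)$ to $(\mu',\sigma')$, put $\eta_t=|\mu'-\mu|/\sigma$ and $\kappa_t=\ln(\sigma/\sigma')\ge0$. Posterior variances lie in $[1/(1+T),1]$, so
$$
\sum_t\kappa_t\le\bar\kappa:=\ln(1+T).
$$
Let $r_t$ be the innovation of round $t$ within its task. By (C.2), $\eta_t=|r_t|\sqrt{1-e^{-2\kappa_t}}\le|r_t|\sqrt{2\kappa_t}$. Then (C.3) gives
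$$
\sum_t\eta_t\le\bar\eta:=\sqrt{8T\ln(1+T)}.
$$

Consider a time interval on which these quantities sum to at most $\eta$ and $\kappa$. A task starting at $(\mu,\sigma)$ changes its mean by at most $\sigma\eta$. Join its endpoints by raising $\sigma$ to $\sigma(1+\eta)$, moving horizontally, and descending. This shows that their distance is at most
$$
3\ln(1+\eta)+\kappa.\tag{D.5}
$$

**Step 5: Summing the transfers.** We use the point-removal argument of Young (1936). Let $q_k(t)$ be task $k$'s point after round $t$, and put
$$
\Xi(t,t')=\Phi(q_1(t'),q_2(t))-\Phi(q_1(t),q_2(t)).
$$
By (D.1), $L^{(1)}(Z)=-\ln p_G(Z^{(1)})-\sum_t\Xi(t-1,t)$.

Start with the partition into single rounds and remove its interior points one at a time. For $t<t'<t''$, the difference $\Xi(t,t')+\Xi(t',t'')-\Xi(t,t'')$ has the form (D.4), with the pairs $q_1(t'),q_1(t'')$ and $q_2(t),q_2(t')$.

Suppose $j$ interior points remain. Associate to each the union of its two adjacent intervals. The values of $\eta/\bar\eta+\kappa/\bar\kappa$ over these unions sum to at most 4, so some union has $\eta\le4\bar\eta/j$ and $\kappa\le4\bar\kappa/j$. Remove that point. When no interior point remains, the single term $\Xi$ has absolute value at most $2b=\varepsilon\ell^2$. By (D.4) and (D.5),
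$$
\Big|\sum_t\Xi(t-1,t)\Big|\le\varepsilon\ell^2+C\varepsilon\sum_{j\ge1}\Big[\ln^2\Big(1+\frac{4\bar\eta}j\Big)+\frac{\bar\kappa^2}{j^2}\Big]\le C\varepsilon(\bar\eta+\bar\kappa^2).
$$
The last step uses $\int_0^\infty\ln^2(1+1/x)\,dx<\infty$. The right side is $O(b\sqrt T/\ln^{3/2}T)$. Adding (C.1) bounds the regret of task 1, and task 2 is symmetric. ∎

### D.2 Proof of Corollary 5

The density (1) is at most $e^{2b}\le T^{1/16}$ times the standard Gaussian density. By Theorem 4, this prior belongs to $\mathcal P_T$ for large $T$ and gives the upper bound.

For the lower bound, apply Theorem 3 to an admissible $Z$ with $b(Z)\ge b/2$, using $G\le A\ln T$ and $\rho=T^A$. This gives $\Omega(b\sqrt T/\ln^{3/2}T)-1$.

It remains to obtain the term $\ln T$. Give task 1 a total of $T$ examples with the first basis vector as input and a common label $a\in[-1,1]$. Its regret is $-\ln\int e^{-T(\theta_1^{(1)}-a)^2/2}dP_0$. The average of this integral over $a$ is at most $\sqrt{\pi/(2T)}$. Hence some $a$ gives regret at least $\frac12\ln(2T/\pi)$. ∎

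## E Proofs for Section 4

### E.1 Proof of Theorem 6

Let $N=\lfloor T/4\rfloor$ and use the probes of Appendix A with $\varepsilon=N^{-1/2}$. Let $A$ and $B$ consist of $N$ positive probes of the first coordinates of tasks 1 and 2, and take $Z=AB\bar A\bar B$. The two tasks receive identical sequences. The likelihood is maximized at $0$, and the total regret is at most $-\ln\int e^{-\|\theta\|^2}dP_0$.

Write $\tilde p$ for the marginal likelihood divided by the likelihood at $0$. Since $\psi\ge0$, we have $\tilde p(AB\bar A)\le\tilde p(B)=\tilde p(A)$. Therefore
$$
\mathcal R^{(1)}(Z,0)=-\ln\tilde p(A)+\ln\frac{\tilde p(AB)}{\tilde p(AB\bar A)}\ge\ln\tilde p(AB)-2\ln\tilde p(A).
$$
After rescaling $\theta$ by $\sqrt N$, Laplace's method gives
$$
\lim_N\frac{\ln\tilde p(A)}N=\max_\tau\Big[\tau-\psi(\tau)-\frac{\tau^2}{2\Sigma_{11}}\Big].
$$
The maximum is attained at some $\tau_*>0$. Evaluating the corresponding two-dimensional maximum at $(\tau_*,\tau_*)$ gives
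$$
\lim_N\frac{\ln\tilde p(AB)}N\ge2\big(\tau_*-\psi(\tau_*)\big)-\frac{\tau_*^2}{\Sigma_{11}+\Sigma_{12}}.
$$
Hence
$$
\liminf_N\frac{\mathcal R^{(1)}(Z,0)}N\ge\tau_*^2\Big(\frac1{\Sigma_{11}}-\frac1{\Sigma_{11}+\Sigma_{12}}\Big)>0.
$$

For the upper bound, all losses are nonnegative, so task 1's regret is at most the total loss. Restricting the marginal likelihood to $\|\theta\|\le1$ shows that the total loss is $O(T)$. ∎

### E.2 Proof of Theorem 7

Consider task $k$'s $i$th example, with the notation of Appendix C. Given only the other tasks' earlier data, $\theta^{(k)}$ has density $\mathcal N(\cdot\mid0,s^2I)\,w$. Here $w$ is a mixture of functions with $\lambda$-Lipschitz logarithms, so $\ln w$ is also $\lambda$-Lipschitz.

Let $\mathbb E_i$ denote expectation under $\mathcal N(\bar\theta_i,C_i)$. By Bayes' rule, the loss in this round exceeds that of the single-task Gaussian learner by $\ln(\mathbb E_{i-1}w/\mathbb E_iw)$.

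Let $\vartheta\sim\mathcal N(\bar\theta_i,C_i)$ and let $g$ be an independent standard normal. By (C.2), $\vartheta+(g-r_i)v_i\sim\mathcal N(\bar\theta_{i-1},C_{i-1})$. Since $\mathbb Ee^{a|g|}\le e^{a+a^2/2}$ for $a\ge0$,
$$
\ln\frac{\mathbb E_{i-1}w}{\mathbb E_iw}\le\lambda\|v_i\|(|r_i|+1)+\frac{\lambda^2\|v_i\|^2}2.
$$
By Cauchy–Schwarz and (C.3), these terms sum to at most $3\lambda s\sqrt{nT_k}+n\lambda^2s^2/2$. Adding (C.1) finishes the proof. ∎

### E.3 Proof of Theorem 8

Before truncation, the precision matrix across tasks is
$$
\frac1{\sigma^2}\Big(I-\frac{\sigma_0^2}{K\sigma_0^2+\sigma^2}\mathbf 1\mathbf 1^\top\Big).
$$
Given the other parameters, $\vartheta=\theta^{(k)}$ therefore has density proportional to $e^{\eta\cdot\vartheta-\omega\|\vartheta\|^2/2}$ on the ball of radius 2. Here $\omega\in[(\sigma^2+\sigma_0^2)^{-1},\sigma^{-2}]$ is fixed and $\|\eta\|\le2/\sigma^2$. Each prediction on task $k$ is a mixture over $\eta$ of the predictions $p_\eta$ of the single-task learners with these priors.

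Let $\phi(\vartheta)$ be the loss on task $k$'s $i$th example. Let $\Pi$ be the posterior of the $\eta=0$ learner just before that example, and put $\Pi_{\alpha\beta}\propto e^{\beta\eta\cdot\vartheta-\alpha\phi}\Pi$. Differentiating the log normalizing constant in $\alpha$ and $\beta$ gives
$$
\ln\frac{p_{\eta=0}(y_i)}{p_\eta(y_i)}=\int_0^1\!\!\int_0^1\operatorname{Cov}_{\Pi_{\alpha\beta}}(\eta\cdot\vartheta,\phi)\,d\alpha\,d\beta.
$$

The inequality of Brascamp and Lieb (1976) states that a density proportional to $e^{-V}$ on a convex set, with $\nabla^2V\succeq A\succ0$, satisfies $\operatorname{Var}h\le\mathbb E[\nabla h^\top A^{-1}\nabla h]$. On $[-2,2]$, the logistic loss is 1-Lipschitz and has second derivative at least $1/10$. We may thus take $A=A_{i-1}$, where $A_i=\omega I+\frac1{10}\sum_{j\le i}x_jx_j^\top$. The covariance is then at most
$$
(\eta^\top A_{i-1}^{-1}\eta)^{1/2}\,(x_i^\top A_{i-1}^{-1}x_i)^{1/2}.
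$$
Since $x_i^\top A_{i-1}^{-1}x_i\le C\ln(\det A_i/\det A_{i-1})$, Cauchy–Schwarz bounds the total excess loss by $C\sqrt{nT\ln T}$. For $n=1$, the $i$th term is at most $C|x_i|/A_{i-1}$. Moreover $x_i^2/A_{i-1}^2\le C(A_{i-1}^{-1}-A_i^{-1})$, so the total excess is at most $C\sqrt T$.

Finally, apply the regret meta-theorem of Huggins and Tenenbaum (2015) to the $\eta=0$ learner. For the logistic likelihood, it bounds the regret against the mean of any distribution $Q$ by $\frac T4\|\operatorname{Var}_Q\|$ plus the KL divergence of $Q$ from the prior. Take $Q$ uniform on the ball of radius $T^{-1/2}$ around $\theta^{*(k)}$. This gives regret at most $\frac14+n\ln(2\sqrt T)+2\omega$, and adding the excess loss proves both bounds. ∎
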